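# Minimizing total weighted cost in a proportionate flow shop with controllable processing times: an efficient approximation scheme and strong NP-hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a proportionate flow shop whose jobs can be compressed at a non-decreasing concave cost. Choi, Hong and Lee minimized total completion time plus compression cost in polynomial time when all jobs have equal weight and can be compressed to zero. We remove both restrictions. For arbitrary positive weights, compression bounds and numbers of machines, we find a schedule within a factor $1+\varepsilon$ of the optimum in time $2^{O(\varepsilon^{-4}\log(2/\varepsilon))}$ times a polynomial in the input size. No fully polynomial scheme exists unless P = NP. Even with linear costs, the weighted problem is strongly NP-hard on every fixed number $m\ge2$ of machines with full compressibility, and on one machine with compression bounds. For equal weights and arbitrary bounds, we find an optimal schedule of $n$ jobs in $O(n^2\log n)$ operations.

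## 1. Introduction

A flow shop is proportionate if each job needs the same time on every machine. With fixed processing times, its total weighted completion time can be minimized in $O(n^2)$ time (Shakhlevich et al. 1998). Cheng and Shakhlevich (1999) allowed jobs to be shortened at a cost and studied the makespan. Choi et al. (2007) took total completion time plus concave compression cost as the objective, with every job compressible to zero. They showed that partial compression is never needed, and solved the resulting 0-1 quadratic program in $O(n^2)$ time.

Job weights make such problems hard already on one machine. Vickson (1980) introduced the weighted problem with linear compression costs. Wan et al. (2001) and Hoogeveen and Woeginger (2002) proved it NP-hard in the ordinary sense. Janiak et al. (2005) gave fully polynomial time approximation schemes (FPTAS) for one machine when all jobs can be compressed to zero. With general compression bounds, the guarantees we know of are constant ratios, such as the ratio 3/2 of Zhang et al. (2001). If each job has a finite list of modes, the single machine problem with equal weights is an assignment problem, solvable in $O(n^3)$ time (Chen et al. 1997). Chen et al. (2026) proved the weighted version strongly NP-hard when the number of modes is unrestricted, and list only ordinary NP-hardness for two modes. Heeger et al. (2026) study approximation for a related single machine model with convex resource consumption.

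This paper extends the problem of Choi et al. (2007) to arbitrary positive weights and compression bounds. The main result is an efficient polynomial time approximation scheme, with the number of machines part of the input. To our knowledge, no approximation scheme was known for general bounds even on one machine with linear costs, or for the weighted flow shop even with full compressibility. We also prove both of these cases strongly NP-hard, which rules out an FPTAS unless P = NP. Finally, for equal weights we give an exact $O(n^2\log n)$ algorithm under arbitrary bounds.

The scheme uses two earlier ideas. Cutting time into randomly shifted geometric windows, each of which may serve all jobs again, is due to Sitters (2014). We apply it to completion times that include the compression charges. The rounding within a window is that of Shmoys and Tardos (1993).

Section 2 defines the problems. Section 3 gives the approximation scheme, Section 4 the hardness proof, and Section 5 the exact algorithm. Section 6 summarizes the results.

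## 2. Notations and Problem Definition

**Notations**

- $n$, $m$ : numbers of jobs and machines, and $\mu=m-1$ ;
- $p_j>0$, $w_j>0$ : initial processing time and weight of job $j$ ;
- $u_j\in[0,p_j]$ : compression bound of job $j$ ;
- $x_j\in[0,u_j]$ : compression of job $j$, whose *length* is then $y_j=p_j-x_j$ ;
- $f_j(x_j)$ : compression cost, non-decreasing with $f_j(0)=0$ ;
- $\sigma$ : job sequence, with job $\sigma(k)$ in position $k$ ;
- $C_j$ : completion time of job $j$ on the last machine ;
- $\Lambda(J)=\sum_{j\in J}y_j+\mu\max_{j\in J}y_j$ for a job set $J$, with $\Lambda(\varnothing)=0$ ;
- $z^+=\max\{z,0\}$.

**Assumptions**

- There are no release dates and no preemption, and job $j$ takes time $y_j$ on each machine.
- The data are rational. At rational points, $f_j$ is rational and computable in polynomial time.

We call the problem of Choi et al. (2007) Problem P1. It is the case $w_j=1$, $u_j=p_j$ of the following problem.

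**Problem P2** Given concave functions $f_j$, find compressions and a schedule that minimize
$$K=\sum_{j=1}^n w_jC_j+\sum_{j=1}^n f_j(x_j).$$

**Problem P3** Each job has an explicit list of *modes* $(y,e)$, each consisting of a length $y\ge0$ and a cost $e\ge0$. Find a mode $(y_j,e_j)$ for each job and a schedule that minimize $K=\sum_j w_jC_j+\sum_j e_j$.

The optimal value is denoted by $K^*$.

## 3. Approximability of Problem P2

We reduce Problem P2 to Problem P3, and Problem P3 to independent problems with a bounded number of deadlines.

### 3.1 Optimality conditions for Problem P2

**Proposition 1** *(Shakhlevich et al. 1998)* For fixed lengths, every regular objective in a proportionate flow shop is minimized by a permutation schedule. In the earliest schedule with sequence $\sigma$,
$$C_{\sigma(k)}=\Lambda(\{\sigma(1),\dots,\sigma(k)\}).$$

We consider only such schedules. Note that $\Lambda$ is monotone and subadditive.

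The all-or-nothing property of Problem P1 fails once there are weights. Take $m=2$, $p=u=(3,2)$, $w=(4,2)$, $f_1(x)=11x$ and $f_2(x)=100x$. The best schedule without partial compression costs 40, whereas $x=(1,0)$ achieves 39. A weaker property survives.

**Lemma 2** Problem P2 has an optimal schedule in which every length belongs to $\{p_i,\ p_i-u_i : 1\le i\le n\}$. If all weights equal one, it has an optimal schedule with $y_j\in\{p_j-u_j,\ p_j\}$ for all $j$.

**Proof** Fix $\sigma$ and a permutation $\pi$, and consider the polytope given by $p_j-u_j\le y_j\le p_j$ and $y_{\pi(1)}\le\dots\le y_{\pi(n)}$. On it every $C_j$ is linear in $y$, so $K$ is concave and is minimized at a vertex. At a vertex, each maximal group of equal coordinates contains a coordinate at one of its bounds, since otherwise the group could be moved in both directions. There are finitely many pairs $(\sigma,\pi)$, so the first statement follows.

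For unit weights, Proposition 1 gives
$$\sum_j C_j\ \ge\ \sum_{k=1}^n(n-k+m)\,y_{\sigma(k)}. \tag{1}$$
Sequencing by non-decreasing length minimizes the right side and gives equality. Hence the least total completion time is a minimum of linear functions of $y$. The least cost for given $y$ is therefore concave on the whole box of feasible lengths, and is minimized at a corner. ■

Thus Problem P2 reduces exactly to Problem P3 with at most $2n$ modes per job.

### 3.2 Reduction to window problems

Consider Problem P3. A job with the mode $(0,0)$ can go first at no cost, so we delete such jobs. Call $C_j+e_j/w_j$ the *charged time* of job $j$. Then $K$ is the weighted sum of the charged times. Every charged time lies between
$$t_{\min}=\min\,(y+e/w_j)>0\qquad\text{and}\qquad t_{\max}=mn\max y+\max e/w_j,$$
where the extrema range over all jobs $j$ and their modes $(y,e)$.

Given $0<\varepsilon\le1$, put
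$$\delta=1/\lceil15/\varepsilon\rceil,\qquad L=\delta^{-2},\qquad \alpha=1+5\delta,\qquad \beta=\frac{1+\delta}{1-2\delta}.$$
A *grid point* is an integer power of $1+\delta$. For an *offset* $\theta\in\{0,\dots,L-1\}$, let $T_0<T_1<\dots<T_{I+1}$ be consecutive numbers of the form $(1+\delta)^{\theta+kL}$, $k\in\mathbb Z$. Here $T_0$ is the largest such number not exceeding $t_{\min}$, and $T_I$ is the smallest that is at least $\beta t_{\max}$. Since $T_{i+1}\ge2T_i$, the number $I$ is polynomial in the input size.

For each *window* $i=0,\dots,I$, define the non-decreasing function
$$\phi_i(t)=\begin{cases}(t-T_i)^+ & \text{if } t\le T_{i+1},\\ 2T_{i+1}-T_i & \text{if } T_{i+1}<t\le\infty.\end{cases}$$
Its jump at $T_{i+1}$ pays for the delay that window $i$ causes to later jobs. Let $D_i$ be the set of grid points in $[\delta T_i,T_{i+1}]$. Then $|D_i|=O(\delta^{-2})$.

**Definition** A *plan* for window $i$ either omits job $j$ or gives it a mode $(y_j,e_j)$ and a deadline $d_j\in D_i$. Put $t_j=\infty$ in the first case and $t_j=d_j+e_j/w_j$ in the second. The *price* of the plan is $\sum_j w_j\phi_i(t_j)$. The plan is *$\gamma$-feasible* if
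$$\Lambda(\{j:d_j\le d\})\le\gamma d\qquad\text{for all } d\in D_i .$$
Let $V_i$ be the least price of a 1-feasible plan, and let $V=T_0\sum_jw_j+\sum_{i=0}^IV_i$.

**Lemma 3** For every offset, $V_I=0$. For some offset, $V\le\beta(1+2\delta)K^*$.

**Proof** Take an optimal schedule, with completion times $C_j^*$ and charged times $t_j^*$. In window $i$, omit the jobs with $C_j^*>T_{i+1}$. Give each other job its optimal mode and the least deadline $d_j\in D_i$ with $d_j\ge C_j^*$. Jobs with deadline at most $d$ lie in a prefix of the optimal sequence that finishes by time $d$, so the plan is 1-feasible.

We claim that $\phi_i(t_j)\le\phi_i(\beta t_j^*)$ for all $j$. For an omitted job this holds because $\beta t_j^*>T_{i+1}$. For any other job, $d_j\le(1+\delta)\max\{C_j^*,\delta T_i\}$, and so
$$t_j\le(1+\delta)t_j^*+2\delta T_i .$$
If $t_j\le T_i$, then $\phi_i(t_j)=0$. Otherwise the inequality gives $t_j\le\beta t_j^*$. This proves the claim. Thus $V_i\le\sum_jw_j\phi_i(\beta t_j^*)$, and in particular $V_I=0$.

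For $T_0\le t\le T_{I+1}$, telescoping gives
$$T_0+\sum_{i=0}^I\phi_i(t)=t+\sum_{i\ge1:\ T_i<t}T_i .$$
Each grid point occurs among the $T_i$ for at most one offset, and the grid points below $t$ sum to at most $t(1+\delta)/\delta$. So the last sum, averaged over the $L$ offsets, is at most $\delta(1+\delta)t\le2\delta t$. Take $t=\beta t_j^*$, multiply by $w_j$ and sum over $j$. The average of $V$ is then at most $\beta(1+2\delta)K^*$. ■

**Lemma 4** Suppose that each window $i$ has been given an $\alpha$-feasible plan of price at most $V_i$. Then a schedule with $K\le\alpha V$ can be constructed in polynomial time.

**Proof** Write $t_j^i$ for the value of $t_j$ in the plan of window $i$. Let $i(j)$ be the first $i$ with $t_j^i\le T_{i+1}$. It exists because the last plan has price zero. Give job $j$ its mode and deadline $d_j$ from plan $i(j)$, and sequence the jobs lexicographically by $(i(j),d_j)$.

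Fix $j$ and put $h=i(j)$. The jobs taken from a window $i<h$ form a set with $\Lambda\le\alpha T_{i+1}$. Those taken from window $h$, up to and including $j$, form a set with $\Lambda\le\alpha d_j$. By subadditivity,
$$C_j+\frac{e_j}{w_j}\le\alpha\Big(\sum_{i=1}^{h}T_i+t_j^h\Big).$$
On the other hand, $t_j^i>T_{i+1}$ for $i<h$, so
$$T_0+\sum_{i=0}^I\phi_i(t_j^i)\ \ge\ T_h+\sum_{i=1}^hT_i+(t_j^h-T_h)^+\ \ge\ \sum_{i=1}^hT_i+t_j^h .$$
Combining the two inequalities and summing with weights $w_j$ gives $K\le\alpha V$. ■

### 3.3 Efficient approximation scheme

**Lemma 5** An $\alpha$-feasible plan for window $i$ of price at most $V_i$ can be found in time $2^{O(\delta^{-4}\log(1/\delta))}$ times a polynomial in the input size.

**Proof** For $d\in D_i$, put $\eta_d=\delta^2d$. A length is *small* for $d$ if it is at most $\eta_d$, and *large* otherwise. Summing a geometric series over deadlines $d'\in D_i$ gives
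$$\sum_{d'\le d}\eta_{d'}\le\delta(1+\delta)d. \tag{2}$$

A *record* specifies, for every $d\in D_i$,

- two multiples $b_d,s_d$ of $\eta_d$ in $[0,d]$ ;
- a multiset $F_d$ of at most $\delta^{-2}$ multiples of $\delta^2\eta_d$ in $(0,d]$, whose sum we denote by $\ell_d$.

There are $2^{O(\delta^{-4}\log(1/\delta))}$ records. A record is *admissible* if
$$\sum_{d'\le d}(s_{d'}+\ell_{d'})+\max_{d'\le d}b_{d'}\le(1+3\delta)d\qquad\text{for all }d\in D_i. \tag{3}$$

To each admissible record we attach a linear program. An *option* of job $j$ is either omission, or a mode $(y,e)$ together with a deadline $d$ such that $\mu y\le b_d$. Options other than omission are placed in bins as follows.

- If $y$ is small for $d$, the option belongs to the *small bin* of $d$.
- If $y$ is large, round it up to a multiple $\lambda$ of $\delta^2\eta_d$. The option belongs to the *large bin* $(d,\lambda)$ if $\lambda\in F_d$, and is discarded otherwise.

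The program distributes one unit of mass of each job over its options, at minimum total price. In the small bin of $d$, the sum of mass times length must be at most $s_d$. In the large bin $(d,\lambda)$, the mass must be at most the multiplicity of $\lambda$ in $F_d$. Omitting all jobs is always feasible.

**Claim 1** For some admissible record, the program has value at most $V_i$.

**Proof of Claim 1** Take a 1-feasible plan of price $V_i$, and let $J_d$ be its set of jobs with deadline exactly $d$. Since $\Lambda(J_d)\le d$, at most $\delta^{-2}$ of these jobs are large.

Let $b_d$ be $\mu$ times the greatest length in $J_d$ (zero if $J_d$ is empty), and let $s_d$ be the sum of the small lengths, both rounded up to multiples of $\eta_d$. Let $F_d$ consist of the large lengths, rounded up to multiples of $\delta^2\eta_d$. Rounding adds at most $\eta_d$ to each of $b_d$, $s_d$ and $\ell_d$. By (2), the left side of (3) is at most
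$$d+2\delta(1+\delta)d+\delta^2d\le(1+3\delta)d .$$
So the record is admissible, and the plan is a feasible solution of its program. ■

**Claim 2** A feasible solution of the program of an admissible record can be turned, in polynomial time, into an $\alpha$-feasible plan of no greater price.

**Proof of Claim 2** We round as in Shmoys and Tardos (1993). In each bin, list the options by non-increasing length and cut their mass into consecutive slots of mass one, splitting an option where necessary. Only the last slot of a bin may be lighter. Give each job a private slot for its omitted mass.

This is a fractional matching that covers all jobs, in a bipartite multigraph of jobs and slots whose edges are labelled by options. By integrality of the bipartite matching polytope, a cheapest integral matching that covers all jobs has no greater price. Its labels define a plan.

The large bin $(d,\lambda)$ has at most as many slots as $F_d$ has copies of $\lambda$. Hence the large lengths with deadline $d$ sum to at most $\ell_d$. In the small bin, a job matched to the first slot has length at most $\eta_d$. A job matched to a later slot is no longer than the mass-weighted average length in the preceding slot, which is full. Hence the small lengths with deadline $d$ sum to at most $s_d+\eta_d$. Finally, every chosen option satisfies $\mu y\le b_d$. By (2) and (3),
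$$\Lambda(\{j:d_j\le d\})\le(1+3\delta)d+\delta(1+\delta)d\le\alpha d. \qquad ■$$

To prove the lemma, solve and round the program of every admissible record, and keep the cheapest plan. ■

**Algorithm WINDOW**

Step 0 : Set aside the jobs with mode $(0,0)$. Compute $\delta$, $t_{\min}$ and $t_{\max}$.

Step 1 : For each offset and each of its windows, compute a plan by Lemma 5.

Step 2 : For each offset, merge the plans into a schedule by Lemma 4.

Step 3 : Output the cheapest of these schedules, preceded by the jobs set aside.

**Theorem 6** For every $0<\varepsilon\le1$, a schedule with $K\le(1+\varepsilon)K^*$ for Problem P2 or Problem P3 can be found in time $2^{O(\varepsilon^{-4}\log(2/\varepsilon))}$ times a polynomial in the input size. The polynomial does not depend on $\varepsilon$, and $m$ is part of the input.

**Proof** By Lemma 2 it suffices to treat Problem P3. By Lemmas 3, 4 and 5, Algorithm WINDOW returns a schedule of cost at most
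$$\frac{(1+5\delta)(1+\delta)(1+2\delta)}{1-2\delta}\,K^*\le(1+15\delta)K^*\le(1+\varepsilon)K^*,$$
where we used $\delta\le1/15$. Lemma 5 is applied to polynomially many windows for each of the $L$ offsets. All grid points used have bit length polynomial in the input size and $1/\delta$. ■

Concavity was used only to obtain finite lists of modes, and it can be dropped under a mild condition.

**Corollary 7** Theorem 6 holds for arbitrary non-decreasing $f_j$, with $K^*$ the infimum of the cost, if the input includes a number $\kappa$ with $0<\kappa\le K^*$. If $u_j<p_j$ for some job $j$, one can take $\kappa=w_j(p_j-u_j)$.

**Proof** Put $\eta=\varepsilon\kappa/\big((n+\mu)\sum_jw_j\big)$. Allow job $j$ the length $p_j$ and the lengths $\eta(1+\varepsilon)^k$, $k=0,1,\dots$, that lie in $[p_j-u_j,p_j]$. Their number is polynomial in the input size and $1/\varepsilon$.

In any schedule, round each $y_j$ up to an allowed length, which is at most $(1+\varepsilon)y_j+\eta$. No compression cost increases, and $C_j$ becomes at most $(1+\varepsilon)C_j+(n+\mu)\eta$. The resulting instance of Problem P3 therefore has optimum at most $(1+2\varepsilon)K^*$. Apply Theorem 6 and rescale $\varepsilon$. ■

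## 4. Strong NP-hardness of Problem P2

**Theorem 8** Problem P2 with integer data and linear compression costs is strongly NP-hard, and has no FPTAS unless P = NP, in each of the following cases:

(a) $m\ge2$ is fixed and $u_j=p_j$ for all jobs ;

(b) $m=1$ and the bounds $u_j$ are arbitrary.

**Proof** We reduce from 3-Partition, which is strongly NP-complete (Garey and Johnson 1979). Given integers $a_1,\dots,a_{3B}$ with sum $BA$ and $A/4<a_i<A/2$, it asks for a partition into $B$ groups of sum $A$. Put
$$N=3B^2,\qquad q=2NB+B+1,\qquad r_k=2NB+k\quad(1\le k\le B),$$
$$\omega_i=qA+a_i,\qquad S=3qA+A .$$
Since $S/4<\omega_i<S/2$, the answer is yes exactly when the $\omega_i$ can be split into $B$ groups of sum $S$.

*The jobs.* There are $N$ *item jobs* $j=(i,k)$, with $w_j=\omega_i$ and $p_j=r_k\omega_i$. In case (b) these are all the jobs, and we put $u_j=p_j-q$ and $Z=0$. In case (a) we add $Z=qS(B^2+m)+1$ *anchor jobs* of weight 1 and processing time $q$. Their role is to imitate the lower bound $y_j\ge q$ of case (b).

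The unit compression cost of an anchor is $m$ times the total weight of all jobs. Lengthening a job by $\xi$ delays each job by at most $m\xi$, so we may assume that no anchor is compressed. From now on, $j$ and $j'$ denote item jobs.

We need two facts. First, $r_k(\omega_i-\omega_{i'})<qA<\omega_{i'}$, so
$$p_{(i,k)}<p_{(i',k+1)}\qquad\text{for all } i,i'. \tag{4}$$
Second, $p_j\ge2q$ and $q-r_k\le B$, so for $j=(i,k)$,
$$\frac{p_j-q}{N}\ge\frac{w_jr_k}{2N}\ge w_jB\ge w_jq-p_j. \tag{5}$$

*The compression costs.* We use the quadratic form of weighted completion time, which goes back to Eastman et al. (1964). For a family $Y$ of pairs (weight, length), let $W_Y(t)$ be the total weight of its pairs $(w,y)$ with $y/w>t$. For two families,
$$\langle X,Y\rangle:=\int_0^\infty W_X(t)W_Y(t)\,dt=\sum_{(w',y')\in X}\ \sum_{(w,y)\in Y}\min\{w'y,\ wy'\}. \tag{6}$$

Let the *target family* $X$ consist of $B-1$ copies of $(\omega_i,q)$ for each $i$, and one pair $(S,r_kS)$ for each $k$. Its total weight is $B^2S$. Define
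$$h_j(y)=\min\Big\{y+\frac{\mu(y-q)^+}{N},\ w_jq\Big\},$$
$$G_j(y)=\sum_{(w',y')\in X}\min\{w'y,\ w_jy'\}+\Big(m-\frac12\Big)w_jy+Zh_j(y).$$
Then $h_j(0)=0$ and $h_j(q)=q$. In case (a), (5) gives $h_j(p_j)=w_jq$. The compression cost of item job $j$ is $f_j(x)=v_jx$, where
$$v_j=\frac{G_j(p_j)-G_j(q)}{p_j-q}>0 .$$
Finally, put
$$c_0=\frac{qZ(Z+1)}2+\mu qZ,\qquad K_0=c_0-\frac12\langle X,X\rangle+\sum_jG_j(p_j).$$

**Claim 1** Every schedule in which the item jobs have lengths $y$ costs at least
$$\Phi(y)=c_0+\sum_{j<j'}\min\{w_jy_{j'},\ w_{j'}y_j\}+\sum_j\big(mw_jy_j+Zh_j(y_j)+v_j(p_j-y_j)\big),$$
where the first sum runs over unordered pairs. If $y_j\in\{q,p_j\}$ for all $j$, some sequence attains $\Phi(y)$.

**Proof of Claim 1** By Proposition 1, a job's completion time is its own length, plus the lengths of its predecessors, plus $\mu$ times the greatest length up to and including it. For an item job, this greatest length is at least $y_j$. For an anchor, it is at least $q+\frac1N\sum(y_j-q)^+$, summed over the item jobs before that anchor. Using these bounds, we collect terms.

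- The anchors among themselves contribute $c_0$.
- Item job $j$ by itself contributes $mw_jy_j$.
- Two item jobs contribute $w_jy_{j'}$ or $w_{j'}y_j$, according to their order.
- Item job $j$ and an anchor contribute $y_j+\mu(y_j-q)^+/N$ if $j$ comes first, and $w_jq$ otherwise.

Adding the compression costs gives $K\ge\Phi(y)$.

Now let all $y_j\in\{q,p_j\}$. Sequence the compressed item jobs by non-increasing weight, then the anchors, then the uncompressed item jobs by non-decreasing $p_j$. Lengths are non-decreasing, so the bounds on the greatest lengths are exact. By (4) and $q/w_j<1<r_1$, the item jobs appear in non-decreasing order of $y_j/w_j$, so each pair of them contributes its minimum. An item job and an anchor contribute $h_j(q)=q$ or $h_j(p_j)=w_jq$. Hence equality holds. ■

Let $Y$ be the family of pairs $(w_j,y_j)$ of the item jobs. By (6), the sum over pairs in $\Phi$ equals $\frac12\langle Y,Y\rangle-\frac12\sum_jw_jy_j$. Completing the square gives
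$$\Phi(y)=K_0+\frac12\int_0^\infty(W_Y-W_X)^2\,dt+\sum_j\rho_j(y_j), \tag{7}$$
where $\rho_j(y)=G_j(y)+v_j(p_j-y)-G_j(p_j)$. By the choice of $v_j$, we have $\rho_j(q)=\rho_j(p_j)=0$.

**Claim 2** In case (a), $\rho_j(0)\ge1$.

**Proof of Claim 2** We have $\rho_j(0)=v_jp_j-G_j(p_j)=v_jq-G_j(q)$. All terms of $G_j$ are non-decreasing. Also $w_jq-p_j\ge w_j$ and $p_j-q<qw_j$. Therefore
$$v_j\ \ge\ Z\,\frac{w_jq-q}{p_j-q}\ =\ Z\Big(1+\frac{w_jq-p_j}{p_j-q}\Big)\ \ge\ Z\Big(1+\frac1q\Big).$$
Since $G_j(q)\le q(B^2S+mS+Z)$, we obtain $\rho_j(0)\ge Z-qS(B^2+m)=1$. ■

**Claim 3** If the answer is yes, then $K^*\le K_0$. If it is no, then $K^*\ge K_0+\frac12$.

**Proof of Claim 3** Given a partition, leave $(i,k)$ uncompressed when $i$ is in group $k$, and compress all other item jobs to length $q$. Then $W_Y=W_X$, so Claim 1 and (7) give a schedule of cost $K_0$.

Conversely, suppose that $K^*<K_0+\frac12$. As defined in Claim 1, $\Phi$ is concave on every box whose $j$th side is $[0,q]$ or $[q,p_j]$. So some feasible $y$ with all $y_j\in\{0,q,p_j\}$ has $\Phi(y)<K_0+\frac12$. No coordinate is zero: this follows from Claim 2 and (7) in case (a), and from the bounds $u_j$ in case (b). The integral in (7) is an integer by (6), so it vanishes. Thus the step functions $W_Y$ and $W_X$ have the same jumps.

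The jump at $r_k$ shows that the uncompressed jobs $(i,k)$ have total weight $S$. Next, let a value $\omega$ occur $\nu$ times among the $\omega_i$. The jump at $q/\omega$ shows that exactly $(B-1)\nu$ of the $B\nu$ item jobs of weight $\omega$ are compressed, so $\nu$ are not. The weights of the uncompressed item jobs are therefore exactly $\omega_1,\dots,\omega_{3B}$, and grouping them by $k$ gives the required partition. ■

For fixed $m$, the number of jobs and all numerators and denominators are polynomial in $A$ and $B$. To obtain integer data, let $Q$ be four times the total processing time of all jobs. Multiply all weights and unit costs by $Q$, and round the unit costs up. The optimum is then at most $QK_0+Q/4$ for a yes-instance and at least $QK_0+Q/2$ for a no-instance. This proves strong NP-hardness. Since all numbers are polynomially bounded, an FPTAS would distinguish the two cases in polynomial time. ■

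In case (b) only the lengths $q$ and $p_j$ are needed. Hence Problem P3 is strongly NP-hard already on one machine with two modes per job.

## 5. Polynomial Solvability with Equal Weights

By scaling, we may take equal weights to be one. We count arithmetic operations, comparisons and evaluations of the $f_j$.

**Theorem 9** With equal weights, Problem P3 with $H$ modes in total can be solved in $O(nH\log H)$ operations. With equal weights and arbitrary compression bounds, Problem P2 can be solved in $O(n^2\log n)$ operations.

**Proof** Let $0=z_0<z_1<\dots<z_s$ list zero and the distinct lengths of all modes. For a choice of modes, let $\nu_i$ be the number of jobs of length at least $z_i$. By (1), in the best sequence the $k$th longest job contributes $k+\mu$ times its length to the total completion time. The least total completion time is therefore
$$\sum_{i=1}^s(z_i-z_{i-1})\,g(\nu_i),\qquad g(\nu)=\frac{\nu(\nu+1)}2+\mu\nu .$$

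Build a network with a node of supply one for each job and a node for each $z_i$, where $z_0$ has demand $n$. For each mode $(y,e)$ of job $j$, add an arc from $j$ to $y$ of cost $e$. For each $i\ge1$, add an arc from $z_i$ to $z_{i-1}$ that costs $(z_i-z_{i-1})g(\nu)$ when it carries $\nu$ units. Integral flows correspond to choices of modes, and the flow on the latter arc is $\nu_i$. The cost of a flow is thus the least value of $K$ for its modes.

Since $g$ is convex and increasing, the successive shortest path algorithm finds an optimal integral flow (Ahuja et al. 1993, Chapter 14). Each convex arc is represented in the residual network by at most two arcs, carrying its current marginal costs. There are $n$ augmentations, each requiring one run of Dijkstra's algorithm with reduced costs on $O(H)$ arcs. This proves the first statement. The second follows from Lemma 2, which gives $H\le2n$. ■

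Theorem 9 contains the polynomial solvability of Problem P1, and improves the $O(n^3)$ assignment bound for compression bounds or a constant number of modes per job. We claim no new running time for Problem P1 itself. By (1) and Lemma 2, that problem is, up to a constant, the scheduling of unit jobs with weights $p_j$ and rejection penalties $f_j(p_j)-\mu p_j$, where jobs with a negative penalty are always rejected. Domaniç and Plaxton (2014) solve this in $O(n\log n)$ time.

## 6. Summary

With concave compression costs, arbitrary positive weights and arbitrary compression bounds, the proportionate flow shop problem has an efficient polynomial time approximation scheme. Unless P = NP, this cannot be improved to an FPTAS, even for linear costs on two machines with full compressibility, or on one machine with bounds. With equal weights, the problem is solved exactly in $O(n^2\log n)$ operations under arbitrary bounds.
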